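# A Sharp Finiteness Principle for Pseudoconvex $C^{1,1}$ Extensions of Nondegenerate Jets

Claude

*Autonomous unpublished manuscript*

The gradient of a pseudoconvex function is pseudomonotone$_*$, and the description of solution sets in [6] rests on this fact. We determine what else values and gradients must satisfy when the gradient is Lipschitz. For bounded data in $\mathbb R^n$, $n\ge2$, whose gradients stay away from zero, we give three explicit inequalities which are necessary and sufficient for the existence of a pseudoconvex $C^{1,1}$ extension to the whole space. They involve $n+1$ points at a time, and this number is optimal. We also show that, if only the values are prescribed, no fixed number of points suffices to estimate the best Lipschitz constant of the gradient. This holds for pseudoconvex and for convex interpolation in every dimension $n\ge 2$.

Keywords: Pseudoconvex function, pseudomonotone$_*$ map, Whitney extension, finiteness principle

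Mathematics Subject Classification: 26B25, 47H05, 58C25, 90C26

## 1. Introduction: jets of convex functions

Let $n\ge2$ and let $E\subseteq\mathbb R^n$ be nonempty. A *jet* on $E$ is a pair of maps $f:E\to\mathbb R$ and $G:E\to\mathbb R^n$. An *extension* of the jet is a differentiable function $F:\mathbb R^n\to\mathbb R$ with $F=f$ and $\nabla F=G$ on $E$. We denote by $\lambda(F)$ the Lipschitz constant of $\nabla F$, and we say that $F$ is of class $C^{1,1}$ if $\lambda(F)<+\infty$. The function $F$ is *quasiconvex* if its sublevel sets are convex, and *pseudoconvex* if
$$\langle\nabla F(z),y-z\rangle\ge0\quad\Longrightarrow\quad F(y)\ge F(z).$$
Pseudoconvex functions are quasiconvex.

By the theorem of Whitney and Glaeser [17, 12], the existence of a $C^{1,1}$ extension can be tested on pairs of points. Pairs also suffice for convex extensions, as proved in [16] for finite sets and in [1, 2] in general.

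**Theorem 1.1 ([1, 16]).** *Let $L>0$. A jet has a convex extension $F$ with $\lambda(F)\le L$ if and only if*
$$f(x)-f(z)-\langle G(z),x-z\rangle\ \ge\ \frac1{2L}|G(x)-G(z)|^2,\qquad\forall x,z\in E.\tag{1}$$

When the left-hand side of (1) vanishes, the two gradients coincide. This is the paramonotonicity of the gradient, from which Castellani and Giuli [6] derive the theorem of Burke and Ferris [5] on the solution set of a convex program. Theorem 1.1 says that a quantitative form of this property accounts for all first order relations satisfied by convex $C^{1,1}$ functions. For the class $C^1$ see [2, 15].

For pseudoconvex functions the role of paramonotonicity is played by the pseudomonotonicity$_*$ of [8, 13]: the gradient is pseudomonotone and
$$\langle G(z),x-z\rangle=0=\langle G(x),z-x\rangle\quad\Longrightarrow\quad G(x)=kG(z)\ \text{ for some }k>0 .$$
The characterization of solution sets in [6] is built on this property, and Ivanov [14] obtained a related one for quasiconvex programs. These results give necessary relations and leave open which data actually come from a pseudoconvex function. De Pascale and Pegon [9] construct quasiconvex potentials of cyclically quasimonotone maps, a problem in which only directions are prescribed. To the best of our knowledge, no counterpart of Theorem 1.1 is known for pseudoconvex or quasiconvex $C^{1,1}$ functions.

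We give such a counterpart for *nondegenerate* jets, that is, bounded jets on bounded sets with $|G|$ bounded away from zero. In Section 2 we introduce three inequalities and prove that they are necessary. In Section 3 we prove that they are sufficient. Consequently a nondegenerate jet has a pseudoconvex $C^{1,1}$ extension as soon as its restrictions to $n+1$ points have quasiconvex extensions with a common bound on $\lambda$. The number $n+1$ cannot be lowered. Our bound for the extension depends on the dimension and on the nondegeneracy constant, and jets containing a stationary point are not covered.

Statements of this kind are called *finiteness principles*. Without convexity requirements, a finiteness principle holds even if only the values $f$ are given [11]. Drake [10] proved one for the values of convex functions on the line. She also proved one for strongly convex functions on $\mathbb R^n$, with a constant that grows as the modulus of strong convexity tends to zero. As far as we know, the convex case in dimension $n\ge2$ has remained open. In Section 4 we settle it in the negative, and we do the same for pseudoconvex functions.

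## 2. The concept of $M$–pseudoconvex jet

Given $K\ge1$, a jet is *$K$–nondegenerate* if
$$|x-z|\le K,\qquad|f(x)-f(z)|\le K,\qquad K^{-1}\le|G(x)|\le K,\qquad\forall x,z\in E .$$
Every continuous jet on a compact set with nonvanishing $G$ has this property for some $K$. We put
$$u(x)=\frac{G(x)}{|G(x)|},\qquad v(x)=\frac1{|G(x)|}.$$
Thus $u$ is the normal to the level set, and $v$ is the speed at which the level set moves when the level increases. The left-hand side of (1) will be replaced by
$$\Delta_M(z,x)=\langle u(z),z-x\rangle+v(x)\big(f(x)-f(z)\big)+M\big(f(x)-f(z)\big)^2 .$$

**Definition 2.1.** Let $M\ge1$. A jet with nonvanishing $G$ is *$M$–pseudoconvex* if, for all $z,x,x_1,\dots,x_n\in E$ and $\mu_1,\dots,\mu_n\in\mathbb R$,

i) $f(z)-f(x)\le M\langle u(z),z-x\rangle$ whenever $f(x)<f(z)$,

ii) $|u(x)-u(z)|^2+\big(f(x)-f(z)\big)^2\le M\Delta_M(z,x)$,

iii) $\displaystyle\Big(\sum_i\mu_i\big(v(x_i)-v(z)\big)\Big)^2\le M\Big[\Big(\sum_i|\mu_i|\Big)\Big(\sum_i|\mu_i|\Delta_M(z,x_i)\Big)+\Big|\sum_i\mu_i(x_i-z)\Big|^2\Big]$.

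The conditions persist if $M$ is increased. Conditions i) and ii) are a quantitative form of pseudomonotonicity$_*$.

To see their meaning for programs, let $z$ and $x$ minimize an extension of the jet over a convex set. Then $f(x)=f(z)$, and the minimum principle gives $\Delta_M(z,x)\le0$. Hence ii) forces $\Delta_M(z,x)=0$ and $u(x)=u(z)$, which are the two equalities in [6, Theorem 3.6]. Condition iii) then says that $v$ preserves affine relations among solutions. It is a stable version of the harmonic mean rule for gradients known from the study of quasiconcave envelopes [7].

**Lemma 2.2.** *If a $K$–nondegenerate jet has a quasiconvex extension $F$ with $\lambda(F)\le L$, then it is $M$–pseudoconvex with $M$ depending only on $K$ and $L$.*

*Proof.* We may assume $L\ge1$. The letter $C$ denotes constants depending only on $K$ and $L$. Fix $z\in E$ and put $\tau(x)=f(x)-f(z)$. By quasiconvexity,
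$$F(y)\le f(z)\quad\Longrightarrow\quad\langle u(z),y-z\rangle\le0.\tag{2}$$
The last inequality is strict if $F(y)<f(z)$, because the strict sublevel set is open.

*Condition i).* If $f(x)<f(z)$, then $r=\langle u(z),z-x\rangle$ belongs to $(0,K]$. The point $y=x+ru(z)$ satisfies $\langle u(z),y-z\rangle=0$. Hence
$$f(z)\le F(y)\le f(x)+(K+LK/2)\,r .$$

*Condition ii).* Put $\sigma_0=1/(4LK^2)$ and let $|r|\le\sigma_0$. Since $F(x+w)\le f(x)+\langle G(x),w\rangle+\frac L2|w|^2$, we have $F\le f(x)+r$ on the closed ball with centre $x-G(x)/L$ and radius
$$\rho(x,r)=\frac1L\sqrt{|G(x)|^2+2Lr}=\frac{|G(x)|}L+v(x)r+O(r^2).$$
If $|\tau(x)|\le\sigma_0$, take $r=-\tau(x)$ and apply (2) to the point $x-G(x)/L+\rho(x,r)u(z)$. We obtain
$$\frac{|G(x)|}{2L}\,|u(x)-u(z)|^2\le\langle u(z),z-x\rangle+v(x)\tau(x)+C\tau(x)^2 .$$
If $|\tau(x)|>\sigma_0$, the same inequality holds with a larger $C$, since its other terms are bounded. Thus ii) holds with some $M_0=M_0(K,L)$. We write $\Delta(x)=\Delta_{M_0}(z,x)$.

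*Condition iii).* For finitely supported probability measures $\alpha,\beta$ on $E$ put
$$D=\int\Delta\,d(\alpha+\beta),\qquad\eta=\sqrt D+\Big|\int x\,d(\alpha-\beta)\Big| .$$
We claim that
$$\Big|\int v\,d(\alpha-\beta)\Big|\le C\eta.\tag{3}$$
This implies iii). Indeed, normalize $\sum|\mu_i|=1$, let $\alpha$ give mass $\mu_i^+$ to $x_i$, let $\beta$ give mass $\mu_i^-$ to $x_i$, and place the remaining mass of each measure at $z$.

By ii), the set where $|\tau|>\sigma_0/2$ has mass at most $CD\le C\sqrt D$. Moving this mass to $z$ does not increase $D$, and it changes the other two integrals by at most $C\sqrt D$. So we may assume $|\tau|\le\sigma_0/2$ on both supports. For such $x$ and for $|s|\le\sigma_0/2$ put
$$y_s(x)=x-G(x)/L+\rho\big(x,s-\tau(x)\big)u(x).$$
Then $F(y_s(x))\le f(z)+s$. From ii) and the identity $\langle u(z),u(x)\rangle=1-\frac12|u(x)-u(z)|^2$ we get
$$|y_s(x)-x|\le C\big(|s|+\sqrt{\Delta(x)}\big),\qquad\langle u(z),y_s(x)-z\rangle\ge v(x)s-C\big(s^2+\Delta(x)\big).\tag{4}$$

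Let $\sigma\in(0,\sigma_0/2]$ be a small constant, to be chosen in terms of $K$ and $L$. Let $s\ne0$ satisfy $\eta\le|s|\le\sigma$, and define
$$p=\int y_s\,d\alpha,\qquad q=\int y_{-s}\,d\beta,\qquad y=\frac{p+q}2,\qquad y^-=\frac12\int y_{-\sigma}\,d(\alpha+\beta).$$
Quasiconvexity gives $F(p)\le f(z)+s$, $F(q)\le f(z)-s$ and $F(y^-)\le f(z)-\sigma$. By (4) we have $|p-q|\le C_1|s|$ and $|y-y^-|\le C_1\sigma$, with $C_1$ independent of $\sigma$. In particular
$$F(y)\le\tfrac12\big(F(p)+F(q)\big)+\tfrac L8|p-q|^2\le f(z)+LC_1^2s^2 .$$

We show that $\langle u(z),y-z\rangle\le Cs^2$. If $F(y)\le f(z)$, this follows from (2). Otherwise
$$\sigma<F(y)-F(y^-)\le C_1\sigma|\nabla F(y)|+\tfrac L2C_1^2\sigma^2,$$
so that $|\nabla F(y)|\ge1/(2C_1)$ if $\sigma$ is small. Again for small $\sigma$, a step of length $4LC_1^3s^2$ from $y$ in the direction $-\nabla F(y)$ then reaches a point where $F\le f(z)$. Applying (2) to this point proves the assertion.

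On the other hand, (4) gives
$$\langle u(z),y-z\rangle\ge\frac s2\int v\,d(\alpha-\beta)-Cs^2 .$$
As $s$ may have either sign, the left-hand side of (3) is at most $C|s|$. Letting $|s|$ decrease to $\eta$ proves (3) when $\eta\le\sigma$. When $\eta>\sigma$, inequality (3) follows from the boundedness of $v$. $\square$

## 3. The pseudoconvex extension problem

We shall obtain the extension by solving an equation $\Phi(y,t)=0$, where $\Phi$ is convex in $y$ and decreasing in $t$. Condition iii) provides, at every scale, an affine approximation of the speed $v$. The main difficulty is that the changes of these approximations from one scale to the next must be absolutely summable.

Two lemmas are needed. The first replaces a nested family of sets by an equivalent family in which each set is a Minkowski summand of the preceding one. Its recursion on the dimension is similar in spirit to the one used in [4] for chasing nested convex bodies.

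**Lemma 3.1.** *Let $N_0\supseteq N_1\supseteq\dots\supseteq N_J$ be nonempty compact convex sets, symmetric about the origin, in a real vector space of dimension $d$. There are compact convex symmetric sets $P_0,\dots,P_J$ such that*
$$N_j\subseteq P_j+\dots+P_J\subseteq(9^d-1)N_j,\qquad j=0,\dots,J.$$

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Let $h_j$ be the support function of $N_j$. Call an interval of indices $[a,b]$ a *block* if $h_a(\xi)\le2h_b(\xi)$ for some linear functional $\xi\ne0$. A single index is a block.

Put $b_1=J$. Let $a_m$ be the least index for which $[a_m,b_m]$ is a block, put $b_{m+1}=a_m-1$, and continue until the indices are exhausted. By minimality,
$$2N_{b_m}\subseteq N_{b_{m+1}}.\tag{5}$$

Consider one of these blocks $[a,b]$ with its functional $\xi$, and choose $e\in N_b$ with $\xi(e)=h_b(\xi)$. If $a\le j\le b$ and $w\in N_j$, then $|\xi(w)|\le2\xi(e)$. Hence $w=\theta e+w'$ with $|\theta|\le2$ and $w'\in3(N_j\cap\ker\xi)$.

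Let $P'_a,\dots,P'_b$ be given by the induction hypothesis for the sets $N_j\cap\ker\xi$. Put $P_j=3P_j'$ for $a\le j<b$ and $P_b=3P'_b+[-2e,2e]$. With $\kappa=3(9^{d-1}-1)+2$ we have
$$N_j\subseteq P_j+\dots+P_b\subseteq\kappa N_j,\qquad a\le j\le b .$$

Now let $j$ belong to the $m$-th block and let $l<m$. By (5), the sum of the sets $P_k$ over the $l$-th block is contained in
$$\kappa N_{a_l}\subseteq\kappa N_{b_{l+1}}\subseteq2^{\,l+1-m}\kappa N_j .$$
Therefore $P_j+\dots+P_J\subseteq3\kappa N_j$, and $3\kappa\le9^d-1$. $\square$

The second lemma constructs a lower barrier at each point of $E$.

**Lemma 3.2.** *Let $(f,G)$ be $K$–nondegenerate and $M$–pseudoconvex. There is $C_0\ge1$, depending only on $n,K,M$, such that for every $z\in E$ and every integer $J\ge1$ there is $H:\mathbb R^n\times\mathbb R\to\mathbb R$ with the following properties:*

*a) $H(\cdot,s)$ is convex and $C_0$–Lipschitz for every $s$, and $H(y,\cdot)$ is convex for every $y$,*

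*b) $H(z,0)\ge-C_04^{-J}$,*

*c) $H(y,s)\le-v(x)s+C_0\big(s^2+\Delta_M(z,x)+|y-x|^2\big)$ for all $x\in E$, $y\in\mathbb R^n$ and $s\in\mathbb R$.*

*Proof.* Here $C$ denotes constants depending only on $n,K,M$. We write $\Delta(x)=\Delta_M(z,x)$ and $\delta_j=2^{-j}$.

*Affine approximations of $v$.* Since $\Delta$ is bounded, its definition and ii) give $|\langle u(z),x-z\rangle|\le C\sqrt{\Delta(x)}$. Let $\Pi$ be the orthogonal projection onto $u(z)^\perp$. For every $\delta>0$, condition iii) and the arithmetic–geometric mean inequality yield
$$\sum_i\mu_i\big(v(x_i)-v(z)\big)\le C\sum_i|\mu_i|\Big(\delta+\frac{\Delta(x_i)}\delta\Big)+C\Big|\Pi\sum_i\mu_i(x_i-z)\Big| .$$
As a function of $\mu$, the right-hand side is the support function of the compact convex set
$$\Big\{\big(\langle w,x_i-z\rangle+r_i\big)_{i=1}^n\ :\ w\perp u(z),\ |w|\le C,\ |r_i|\le C\big(\delta+\Delta(x_i)/\delta\big)\Big\}.$$
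So the vector $(v(x_i)-v(z))_i$ belongs to this set. In other words, any $n$ of the compact convex sets
$$\Big\{w\in u(z)^\perp\ :\ |w|\le C,\ |v(x)-v(z)-\langle w,x-z\rangle|\le C\big(\delta+\Delta(x)/\delta\big)\Big\},\qquad x\in E,$$
have a common point. They lie in a space of dimension $n-1$, so by Helly's theorem they all have a common point. We obtain affine functions $\alpha_0,\dots,\alpha_J$ with
$$|\nabla\alpha_j|\le C,\qquad\delta_j|\alpha_j(x)-v(x)|\le C\big(\delta_j^2+\Delta(x)\big),\quad\forall x\in E.\tag{6}$$
Since $v$ is bounded, we can take for $\alpha_0$ the constant $v(z)$.

*Summable increments.* In the space of affine functions on $\mathbb R^n$ consider the decreasing compact convex symmetric sets
$$N_j=\big\{b\ :\ |\nabla b|\le\delta_j,\ \ |b(x)|\le\delta_j^2+\Delta(x)\ \ \forall x\in E\big\}.$$
Let $P_0,\dots,P_J$ be given by Lemma 3.1. By (6) we have $\alpha_{j+1}-\alpha_j\in C2^jN_j$ for $j<J$. Thus
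$$\alpha_{j+1}-\alpha_j=2^j\sum_{k=j}^J\pi_{jk},\qquad\pi_{jk}\in CP_k .$$
We postpone each term $\pi_{jk}$ until the scale $k$. For $0\le k<J$ and $0\le m\le J$ put
$$b_k=\sum_{j\le k}2^{j-k}\pi_{jk}\in2CP_k,\qquad a_m=\alpha_0+\sum_{k<m}2^kb_k,\qquad p_m=\sum_{k=m}^{J-1}|b_k| .$$
Then
$$\alpha_m-a_m=\sum_{j<m}2^j\sum_{k\ge m}\pi_{jk}\in C2^mN_m,$$
so the functions $a_m$ also satisfy (6), with a larger constant.

The function $p_m$ is the maximum of the affine functions $\sum_{k=m}^{J-1}\pm b_k$, and each of these belongs to $CN_m$. Hence $p_m$ is convex and $C$–Lipschitz.

For $x\in E$ and $y\in\mathbb R^n$ write $\psi=\Delta(x)+|y-x|^2$. Every $b\in N_m$ satisfies $|b(y)|\le2(\delta_m^2+\psi)$. Together with (6), this gives a constant $A=A(n,K,M)$ such that
$$\delta_m|a_m(y)-v(x)|+p_m(y)\le A(\delta_m^2+\psi).\tag{7}$$

*The barrier.* Put
$$H_m(y,s)=-s\,a_m(y)+p_m(y)+6A\delta_m|s|-2A\delta_m^2 .$$
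Let $H(y,s)$ be the maximum of $H_0(y,s)$ and of those $H_m(y,s)$, $1\le m\le J$, for which $|s|\le\delta_m$.

The function $H(\cdot,s)$ is convex. It is $C$–Lipschitz, because $a_0$ is constant and the other terms occur only for $|s|\le1$.

For $m<J$ and $|s|=\delta_{m+1}$ a direct computation gives
$$H_m(y,s)-H_{m+1}(y,s)=2^ms\,b_m(y)+|b_m(y)|\ge0.\tag{8}$$
Suppose that a convex function on $\mathbb R$ is replaced, on a compact interval, by its maximum with another convex function which does not exceed it at the endpoints. The result is again convex. Introducing $H_1,\dots,H_J$ one at a time and using (8), we see that $H(y,\cdot)$ is convex. This proves a).

Property b) follows from $H(z,0)\ge H_J(z,0)=-2A\delta_J^2$. Finally, if $|s|\le\delta_m$, then (7) gives
$$H_m(y,s)+v(x)s\le A\psi+6A\delta_m|s|-A\delta_m^2\le A\psi+9As^2 .$$
If $|s|>1$, then $|a_0-v(x)|\le K$ and (7) give $H_0(y,s)+v(x)s\le A\psi+(K+6A)s^2$. This proves c). $\square$

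We come to the main result. The use of translations to prove the regularity of an envelope, in the second part of the proof, is a known device; see [3] for related results on separately convex functions.

**Theorem 3.3.** *Let $n\ge2$ and let $(f,G)$ be a $K$–nondegenerate jet on $E\subseteq\mathbb R^n$. The following statements are equivalent.*

*a) The jet has a pseudoconvex extension $F$ of class $C^{1,1}$.*

*b) There is $L$ such that the restriction of the jet to any set of at most $n+1$ points has a quasiconvex extension with $\lambda\le L$.*

*c) The jet is $M$–pseudoconvex for some $M$.*

*If b) holds, then $M$ can be chosen depending only on $K$ and $L$. If c) holds, then $F$ can be chosen with $\lambda(F)$ bounded in terms of $n$, $K$ and $M$ only.*

*Proof.* Clearly a) implies b). Each inequality in Definition 2.1 involves at most $n+1$ points, so b) implies c) by Lemma 2.2.

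Assume c). With $C_0$ from Lemma 3.2, fix the constants
$$c=\frac1{4KM},\quad\gamma=\frac1{4(1+KM^2)},\quad\varepsilon=\frac\gamma{C_0},\quad\Lambda=\frac{C_0}\varepsilon+\frac{2M}{c^2},\quad R=\gamma+\frac M{4\gamma}+\frac{2M}{c^2}.$$
For $x\in E$ define
$$q_x(y,t)=\langle u(x),y-x\rangle-v(x)\big(t-f(x)\big)+R\big(|y-x|^2+(t-f(x))^2\big).$$
Let $\mathcal K$ be the family of the functions $\Psi:\mathbb R^n\times\mathbb R\to\mathbb R$ such that

- $\Psi$ is convex and $2$–Lipschitz in $y$,
- $\Psi+\Lambda t^2$ is convex in $t$,
- $\Psi+ct$ is nonincreasing in $t$.

This family is convex. It is stable under translations of $(y,t)$, addition of constants, and suprema with finite values. We shall study
$$\Phi=\sup\{\Psi\in\mathcal K\ :\ \Psi\le q_x\ \ \forall x\in E\}.$$

*The envelope vanishes at the data.* Fix $z\in E$ and $J\ge1$, take $H$ from Lemma 3.2, and put
$$B(y,t)=\langle u(z),y-z\rangle+\varepsilon H\Big(y,\frac{t-f(z)}\varepsilon\Big)-\Lambda\big(t-f(z)\big)^2 .$$
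This function has the first two properties defining $\mathcal K$. We claim that
$$B(y,t+r)+cr\le q_x(y,t),\qquad\forall x\in E,\ r\ge0.\tag{9}$$
Write $\Delta=\Delta_M(z,x)$, $v=v(x)$ and
$$a=\langle u(z),z-x\rangle,\quad\tau=f(x)-f(z),\quad s=t+r-f(z),\quad s'=t-f(x).$$
Thus $s-s'=\tau+r$ and $\Delta=a+v\tau+M\tau^2$. By ii),
$$|\langle u(x)-u(z),y-x\rangle|\le\gamma\Delta+\frac M{4\gamma}|y-x|^2 .$$
Combining this with Lemma 3.2 c), we find that the right-hand side of (9) minus the left-hand side is at least
$$\Theta=a+v\tau+(v-c)r-2\gamma\Delta+\frac{2M}{c^2}\big(s^2+s'^2\big).$$
Note that $v\ge c$. We distinguish two cases.

Suppose $|s|+|s'|\ge c|\tau|$. Then the last term of $\Theta$ is at least $M\tau^2$, and $\Theta\ge(1-2\gamma)\Delta\ge0$.

Suppose $|s|+|s'|<c|\tau|$. Then $|\tau+r|<c|\tau|$, which forces $\tau<0$ and $r\ge(1-c)|\tau|$. By i) we have $|\tau|\le Ma$. Therefore
$$v\tau+(v-c)r\ge-2cK|\tau|\ge-\frac a2,\qquad\Delta\le a+MK|\tau|\le(1+KM^2)a .$$
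The choice of $\gamma$ gives $\Theta\ge0$ again, and (9) is proved.

By (9), the function $\sup_{r\ge0}\,[B(y,t+r)+cr]$ is finite and lies below every $q_x$. It belongs to $\mathcal K$, and by Lemma 3.2 b) its value at $(z,f(z))$ is at least $-\gamma4^{-J}$. Since $J$ is arbitrary and $q_z(z,f(z))=0$, we conclude that $\Phi\in\mathcal K$ and
$$\Phi(z,f(z))=0,\qquad\forall z\in E.\tag{10}$$

*Regularity of the envelope.* For $h\in\mathbb R^{n+1}$, the function
$$\tfrac12\big(\Phi(\cdot+h)+\Phi(\cdot-h)\big)-R|h|^2$$
belongs to $\mathcal K$ and lies below every $q_x$. Hence it lies below $\Phi$. As $\Phi$ is continuous, $\Phi-R|\cdot|^2$ is concave.

Let $X$ be the Hessian, at any point, of a mollification of $\Phi$. The matrix $2RI-X$ is positive semidefinite, and its diagonal entries are at most $2R+2\Lambda$ because $\Phi\in\mathcal K$. So $X$ is bounded in terms of $n,R,\Lambda$. It follows that $\Phi$ is of class $C^{1,1}$, with $\lambda(\Phi)$ bounded in terms of $n,K,M$. By (10), the function $q_z$ touches $\Phi$ from above at $(z,f(z))$, whence
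$$\nabla\Phi(z,f(z))=\big(u(z),-v(z)\big),\qquad\forall z\in E.\tag{11}$$

*The extension.* Since $\partial_t\Phi\le-c$, the equation $\Phi(y,F(y))=0$ defines a $C^1$ function $F$ on $\mathbb R^n$, and
$$\nabla F(y)=\frac{\nabla_y\Phi(y,F(y))}{|\partial_t\Phi(y,F(y))|}.$$
We have $|\nabla_y\Phi|\le2$, so $|\nabla F|\le2/c$. The same formula then bounds $\lambda(F)$ in terms of $c$ and $\lambda(\Phi)$. By (10) and (11), $F$ extends the jet.

Finally, let $\langle\nabla F(y),y'-y\rangle\ge0$. The convexity of $\Phi(\cdot,F(y))$ gives $\Phi(y',F(y))\ge0$, that is, $F(y')\ge F(y)$. Thus $F$ is pseudoconvex. $\square$

The number $n+1$ in b) is optimal.

**Example 3.4.** Let $E=\{x_0,\dots,x_n\}$ lie in the hyperplane orthogonal to a unit vector $e$, with any $n$ of these points affinely independent. Put $f=0$, $G(x_1)=e/2$ and $G(x_i)=e$ for $i\ne1$. Then $\Delta_M=0$, and i) and ii) hold.

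On any $n$ of the points, $v$ agrees with an affine function. So iii) holds there for large $M$, and these restrictions have pseudoconvex $C^{1,1}$ extensions. On the other hand, there is a relation $\sum_{i=1}^n\mu_i(x_i-x_0)=0$ with $\mu_1\ne0$, and it violates iii) for every $M$. Hence the whole jet has no quasiconvex $C^{1,1}$ extension.

## 4. The problem without gradients

Suppose now that only $f$ is given. An *interpolant* on $S\subseteq E$ is a differentiable function on $\mathbb R^n$ which agrees with $f$ on $S$.

Exact paramonotonicity is transitive: two flat segments of a differentiable convex function with a common endpoint have the same tangent plane. The following example exploits the lack of transitivity of its approximate form. A long chain of almost flat segments transmits information about the gradient, and most of this information is lost when one link is removed.

**Example 4.1.** Fix an integer $k\ge1$, put $\ell=k+2$, and let $\theta>0$ be small. Let $I=\{0,\frac12,1,\dots,\ell\}$ and $e=(0,1)$. For $\xi\in I$ define $g_\xi=(2\theta\xi,1)$ and
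$$p_\xi=\begin{cases}(\xi,\,-\theta\xi^2),&\text{if }\xi\text{ is an integer},\\ \frac12\big(p_{\xi-1/2}+p_{\xi+1/2}\big)+\theta^2e,&\text{otherwise}.\end{cases}$$
Call the ordered pair $(\zeta,\xi)$ *close* if $\zeta$ is not an integer and $|\xi-\zeta|=\frac12$. We have
$$\langle g_\zeta,p_\zeta-p_\xi\rangle=\theta(\xi-\zeta)^2+\chi(\xi)-\chi(\zeta),$$
where $\chi=0$ at the integers and $\chi=\theta/4-\theta^2$ elsewhere. Hence, for $\xi\ne\zeta$,
$$\langle g_\zeta,p_\zeta-p_\xi\rangle=\theta^2\ \text{ for close pairs},\qquad\langle g_\zeta,p_\zeta-p_\xi\rangle\ge\theta/4\ \text{ for the other pairs}.\tag{12}$$

Given $T\subseteq I$, let $E$ consist of the points $p_\xi$, $\xi\in I$, and the points $p_\xi+\theta^3e$, $\xi\in T$. Put
$$f(p_\xi)=0,\qquad f(p_\xi+\theta^3e)=\begin{cases}\theta^3,&\text{if }\xi\ne\ell,\\ \theta^3/(1+\sqrt\theta),&\text{if }\xi=\ell.\end{cases}$$
In the *convex case* we take $T=\{0,\ell\}$. In the *pseudoconvex case*, $T$ consists of $0$, $\ell$ and all non-integer indices.

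A set of at most $k$ points of $E$ omits $p_j$ for some integer $j$ with $0<j<\ell$. It is therefore enough to interpolate $f$ on $E'=E\setminus\{p_j\}$. At the points of $E'$ with first coordinate $\xi$ we shall use the gradient
$$G=\frac{g_\xi}{1+\sigma_\xi\sqrt\theta},$$
where $\sigma_\xi\in\{-1,0,1\}$, $\sigma_\ell=1$, and $\sigma_\xi=0$ for all other $\xi\in T$. Below, $z$ and $x$ are points of $E'$ with first coordinates $\zeta$ and $\xi$. If $\xi=\zeta$, then
$$G(x)=G(z),\qquad f(x)-f(z)=\langle G(z),x-z\rangle.\tag{13}$$
In the next two paragraphs the implied constants depend only on $k$.

*Convex interpolants on $E'$.* Take $\sigma_\xi=0$ for $\xi<j$ and $\sigma_\xi=1$ for $\xi>j$. If $\xi=\zeta$, then (1) follows from (13).

For a close pair we have $\sigma_\xi=\sigma_\zeta$, so $|G(x)-G(z)|=O(\theta)$, while by (12) the left-hand side of (1) is at least $\theta^2/4$. For the remaining pairs $|G(x)-G(z)|=O(\sqrt\theta)$, and the left-hand side of (1) is at least $\theta/16$. By Theorem 1.1 there is a convex interpolant on $E'$ with $\lambda=O(1)$.

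*Pseudoconvex interpolants on $E'$.* Take $\sigma_\xi=(-1)^{\ell-\xi}$ for the integers $\xi>j$, and $\sigma_\xi=0$ otherwise. The jet is $K$–nondegenerate with $K=O(1)$, and
$$f=O(\theta^3),\qquad|u(x)-u(z)|=O(\theta),\qquad v(x)=1+\sigma_\xi\sqrt\theta+O(\theta^2).$$
By (12), both $\langle u(z),z-x\rangle$ and $\Delta_1(z,x)$ are at least $\theta^2/2$ for close pairs, and at least $\theta/8$ for the other pairs with $\xi\ne\zeta$. If $\xi=\zeta$, then (13) gives $\Delta_1(z,x)=(f(x)-f(z))^2$. Conditions i) and ii) follow with $M=O(1)$.

If $\zeta$ is not an integer, then $\sigma$ is affine on $\{\zeta-\frac12,\zeta,\zeta+\frac12\}\setminus\{j\}$. Let $b$ be its slope there, multiplied by $\sqrt\theta$. If $\zeta$ is an integer, let $b=0$. The quantity $v(x)-v(z)-b(\xi-\zeta)$ vanishes for $\xi=\zeta$, is $O(\theta^2)$ for close pairs, and is $O(\sqrt\theta)$ in general. In all cases it is $O\big(\sqrt{\Delta_1(z,x)}\big)$, so iii) follows from the Cauchy–Schwarz inequality. By Theorem 3.3 there is a pseudoconvex interpolant on $E'$ with $\lambda=O(1)$.

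Now fix $L$ and let $F$ be an interpolant on the whole of $E$ with $\lambda(F)\le L$. From here on the constants may depend on $k$ and $L$. Put $W_\xi=\langle\nabla F(p_\xi),e\rangle$. Taylor's formula gives
$$W_\xi=1+O(\theta^3)\quad\text{for }\xi\in T\setminus\{\ell\},\qquad W_\ell=\frac1{1+\sqrt\theta}+O(\theta^3).\tag{14}$$
In particular all the numbers $W_\xi$ are bounded.

*In the convex case $F$ is not convex.* Suppose that it is. For a non-integer $\zeta$, add the inequalities (1) with $z=p_\zeta$ and $x=p_{\zeta\pm1/2}$. Their left-hand sides add up to $2\theta^2W_\zeta$. Hence $W_{\zeta\pm1/2}-W_\zeta=O(\theta)$. Summing along the chain gives $W_\ell-W_0=O(\theta)$, which contradicts (14) for small $\theta$.

*In the pseudoconvex case $F$ is not quasiconvex.* Suppose that it is. Let $i<\ell$ be an integer such that $V=1/W_i$ belongs to $[\frac12,\frac32]$. For $s=\pm\theta$ consider the points
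$$y=p_i+sVe,\qquad y'=p_{i+1}+\beta e,\qquad\text{where }\ \beta=s(2-V)+A\theta^2 .$$
Here $A>0$ is a constant to be chosen, and $\theta$ is so small that $A\theta\le\frac14$. The midpoint of $y$ and $y'$ is $p_{i+1/2}+\big(s+(A/2-1)\theta^2\big)e$. By (14) and Taylor's formula there is $C$, independent of $A$, such that
$$F(y)\le s+C\theta^2,\qquad F(y')\le W_{i+1}\beta+C\theta^2,\qquad F\Big(\frac{y+y'}2\Big)\ge s+\Big(\frac A2-C\Big)\theta^2 .$$
Choose $A=4C+2$. The value at the midpoint then exceeds $F(y)$, so it is at most $F(y')$. Hence $W_{i+1}\beta\ge s$. Using both signs of $s$, we get $W_{i+1}>0$ and
$$\Big|\frac1{W_i}+\frac1{W_{i+1}}-2\Big|\le A\theta .$$
Starting from $W_0=1+O(\theta^3)$, induction on $i$ gives $1/W_\ell=1+O(\theta)$. This again contradicts (14) for small $\theta$.

The example passes to every dimension $n\ge2$. Place $E$ in a plane, compose the interpolants on $E'$ with the orthogonal projection onto that plane, and restrict any interpolant on $E$ to the plane. We have proved the following result.

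**Theorem 4.2.** *Let $n\ge2$ and $k\ge1$. There is a constant $L_k$ such that both of the following statements hold for every $L>0$.*

*a) There are a finite set $E\subset\mathbb R^n$ and $f:E\to\mathbb R$ which has a convex interpolant with $\lambda\le L_k$ on every subset of at most $k$ points, but no convex interpolant with $\lambda\le L$ on $E$.*

*b) There are a finite set $E\subset\mathbb R^n$ and $f:E\to\mathbb R$ which has a pseudoconvex interpolant with $\lambda\le L_k$ on every subset of at most $k$ points, but no quasiconvex interpolant with $\lambda\le L$ on $E$.*

In both cases the jets of the local interpolants on their subsets are nondegenerate, with a constant depending only on $k$. Thus the failure is not caused by stationary points, and the prescription of the gradients in Theorem 3.3 cannot be dropped.
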